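# Learning Tame Convex Preferences in Repeated Multi-Objective Stackelberg Games with Doubly Logarithmic Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a leader who repeatedly offers vector-valued incentives to a myopic follower with an unknown non-linear utility, and who observes, without noise, whether each offer is taken. We assume a finite game with bounded payoffs, a linear leader with positive weights, and a continuous, non-decreasing and quasi-concave follower utility. We prove that if this utility lies in a *tame* family, meaning a parametric family definable in an o-minimal structure, then the leader can guarantee regret $O(\log\log T)$ uniformly over the family. This covers Cobb–Douglas, CES and Leontief utilities, and needs no smoothness or curvature. The rate is optimal whenever the leader's optimal utility takes infinitely many values on the members for which manipulation is beneficial. A single policy, which is not told the family, attains this rate on every such family definable from arithmetic and exponentiation. Neither convexity nor tameness can be dropped: without them, two-objective games can force regret $\Omega(\sqrt T)$ and $\Omega(\log T)$, respectively. The guarantees are information-theoretic. Their constants are large and depend on the family, and we do not bound the running time.

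## 1 Introduction

A Stackelberg leader who can make side payments may buy a better response than the follower would otherwise give. If payments are made in one currency and the follower's price is unknown, the leader faces a search with unequal costs. A slightly generous offer loses little, while a slightly insufficient one loses the whole benefit of the round. Kleinberg and Leighton [7] showed that the total cost of this search over $T$ rounds is only $\Theta(\log\log T)$.

With several objectives, a payment is a bundle. Suppose that a grid operator compensates a factory with off-peak power and storage capacity, each of which is worth more to the factory when it has the other. The cheapest acceptable bundle then lies on an unknown surface, which may have curved parts, flat parts and corners. The operator has to learn the composition of the payment as well as its size.

Srisawad, Branke and Tran-Thanh [18] formalised this problem as *payoff manipulation* in repeated multi-objective Stackelberg games. For linear utilities and uncapped offers, they give conditions under which their longEU policy converges to the optimal manipulation, without a rate. They point out that their policies can be run with any parametric utility, and they experiment with Cobb–Douglas utilities. This leaves open what it costs to manipulate a follower from a general parametric family. The usual tools for linear models do not answer the question: the parameters consistent with past responses need not form a convex set, and an offer may reveal nothing about the parameters that determine the optimum.

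We show that, for monotone convex preferences, the one-currency rate extends to every tame family. For finite games with bounded payoffs, a myopic noiseless follower, and a linear leader with positive weights, our contributions are as follows.

- Every tame family of continuous, non-decreasing, quasi-concave utilities admits regret $O(\log\log T)$, uniformly over its members. A number of rejected offers that does not grow with $T$ already suffices for regret $O(T^\gamma)$, for any fixed $\gamma>0$ (Theorem 4).
- One policy attains $O(\log\log T)$ on all such families that are definable from arithmetic and exponentiation. It also attains $O(\log T)$ on every continuous, non-decreasing, quasi-concave utility (Theorem 5).
- The doubly logarithmic rate is optimal for every game and tame family in which beneficial manipulation yields infinitely many optimal values (Theorem 7).
- The upper bound fails without convexity (Theorem 8). It also fails if tameness is replaced by Lipschitz dependence on one real parameter (Theorem 9).

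The policies are new, and we make no claim about the regret of longEU.

## 2 Problem Formulation: Payoff Manipulation with a Non-Linear Follower

We use the game of [18]. The leader and follower have finite action sets $\mathcal A^L,\mathcal A^F$, with $N=|\mathcal A^L||\mathcal A^F|$ action pairs. Their payoffs are $X^L(l,f),X^F(l,f)\in[0,1]^D$. Except in Corollary 6, the leader's utility is $u^L(x)=w^L\cdot x$, where all $w^L_d>0$ and $\sum_d w^L_d=1$. The follower has a fixed unknown utility $u:\mathbb R_+^D\to\mathbb R$.

In each round the leader chooses a *manipulation* $(l,f,c)$: it plays $l$ and offers the vector $c$ for the response $f$. Offers obey one of two constraints, and our results hold for both unless stated otherwise:
$$\text{(C1)}\quad c\ge0,\qquad\qquad\text{(C2)}\quad 0\le c\le X^L(l,f).$$
The follower accepts exactly when
$$u(X^F(l,f)+c)\ \ge\ \max_{f'}u(X^F(l,f')).\tag{IC}$$
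In that case it plays $f$ and the leader receives $u^L(X^L(l,f)-c)$. Otherwise it plays a fixed best response $BR(l)$, nothing is paid, and the leader receives $u^L(X^L(l,BR(l)))$. The leader sees the follower's action. Our policies use $X^L$ and $u^L$, but do not need $X^F$.

**Definition 1.** A utility is *regular* if it is continuous, non-decreasing in every coordinate, and quasi-concave.

A non-decreasing follower accepts every offer made for a best response. A rejection therefore always shows up as an action different from $f$.

An *o-minimal structure* specifies, for each $k$, a Boolean algebra of subsets of $\mathbb R^k$, called *definable*. Definable sets include the semi-algebraic sets and are closed under products and coordinate projections. Every definable subset of $\mathbb R$ is a finite union of points and intervals.

**Definition 2.** A family $\mathcal U=\{u(\cdot\,;w):w\in\mathcal W\}$ with $\mathcal W\subseteq\mathbb R^k$ is *tame* if the graph of $(w,x)\mapsto u(x;w)$ is definable in some o-minimal structure.

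By Wilkie's theorem [19], the structure $\mathbb R_{\exp}$ generated by the exponential function is o-minimal. Hence every family given by a fixed finite formula in arithmetic operations, $\exp$, $\log$, real powers, $\min$ and $\max$ is tame. Regular examples, with positive weights, are
$$\sum_d w_dx_d,\qquad\prod_d x_d^{w_d},\qquad\Big(\sum_d w_dx_d^{\,p}\Big)^{1/p},\qquad\min_d\frac{x_d}{w_d}.$$
In the third (CES) family, the non-zero exponent $p\le1$ may also be unknown. Monotone concave neural networks with a fixed architecture and ReLU or softplus units are further examples. We do not require $\mathcal W$ to be compact or $u$ to be continuous in $w$.

A *definable family of sets* is the collection of fibres $\{z:(\theta,z)\in Z\}$ of a definable set $Z$. We use three standard facts.

- **(T1)** A set described from definable sets by a first-order formula, with quantifiers over the reals, is definable [3, Ch. 1].
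- **(T2)** The members of a definable family have a uniformly bounded number of connected components [3, Ch. 3].
- **(T3)** A definable family has finite VC dimension [8], [3, Ch. 5].

## 3 Solution Concept

Let $V^*=V^*(u)$ be the leader's largest utility from an accepted manipulation. This is the value of the optimal manipulation problem of [18], and it lies in $[0,1]$. The cumulative regret is
$$\mathrm{CR}(T)=\sum_{t=1}^T\big(V^*-\text{leader's utility in round }t\big).$$
Every term is non-negative, and a rejection costs at most $1$.

Both cost constraints can be put in one geometric form. For a pair $i=(l,f)$, let $\beta_d=1$ under (C1) and $\beta_d=w^L_dX^L_d(l,f)$ under (C2). For $x\in[0,2]^D$, define
$$c(x)_d=\frac{\min\{x_d,\beta_d\}}{w^L_d},\qquad g_i(x)=u^L(X^L(l,f))-\sum_d x_d.$$
*Playing* $x$ means choosing the manipulation $(l,f,c(x))$, which always satisfies the cost constraint. Let $A_i\subseteq[0,2]^D$ be the set of accepted points.

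**Lemma 1.** *If $u$ is regular, each $A_i$ is compact and convex, and is either empty or contains $[1,2]^D$. Playing $x\in A_i$ yields utility at least $g_i(x)$, and $V^*=\max_i\max_{x\in A_i}g_i(x)$.*

**Definition 3.** Let $V_0(u)$ be the largest value of $u^L(X^L(l,f))$ over pairs in which $f$ is a best response to $l$. The game is *beneficial* for $u$ if $V^*(u)>V_0(u)$.

## 4 Related Work

Three lines of research bear on our results, and we take them one at a time.

**Learning incentives and prices** is best understood for scalar payments, as in the principal–agent bandit models of [2, 17]. The idea of spending many accepted offers to avoid one rejection is due to Kleinberg and Leighton [7]. We follow their phase structure, and our general lower bound develops their counting argument. Paes Leme and Schneider [14] obtained doubly logarithmic regret for linear contextual pricing. Liu, Paes Leme and Schneider [11] improved the bound to $O(d\log\log T+d\log d)$ in dimension $d$. They also showed that the covering dimension of a general class does not control its pricing regret. Theorem 9 is a related obstruction, without contexts and with convex preferences.

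**Optimisation against unknown convex preferences** is studied by Roth, Ullman and Wu [15], whose leader observes the follower's chosen bundle. Murthy, Karabag and Topcu [12] use accept/reject feedback on trades and prove convergence towards the Pareto front under smoothness assumptions. Accept/reject feedback is a membership oracle, so the methods of [5, 9] are also relevant. They use polylogarithmically many queries in the inverse accuracy and do not distinguish the costs of the two answers. Our frames follow the ellipsoidal rounding of [5]. The family in Theorem 9 adapts the nested construction of Nemirovski and Yudin [13].

**Tame optimisation** uses definability to exclude pathological objectives. Bolte, Daniilidis and Lewis [1] derive local superlinear convergence of Newton-type methods from tameness. Gebken and Ulbrich [4] obtain local superlinear convergence for non-smooth problems from higher-order models and a growth condition. These results use derivatives near the solution of a fixed problem. Our bound uses one bit per round and is uniform over a family. It also holds in structures such as $\mathbb R_{\exp}$, where polynomial growth around the optimum can fail. The backward recursion in Lemma 2 is in the spirit of Littlestone's dimension [10], the tree dimension of [11], and the ranks of model theory. We know of no earlier doubly logarithmic regret bound for arbitrary definable families of convex preferences.

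## 5 Manipulation Policy

The main step is to locate the best point of a convex set from a definable family, to any accuracy, with a number of rejections that does not depend on the accuracy. The leader predicts a thin set in which boundary points would be unsurprising. Only boundedly many boundary points can turn up outside the successive predictions. Each prediction splits the remaining space into boundedly many cells, and a cell can be explored from an accepted point at the price of one rejection. Convexity then supplies a short list of offers that either certifies near-optimality or enters an unexplored cell.

Distances are measured in the maximum norm. We write
$$Q=[-1,1]^D,\quad R=D^2,\quad\kappa=\frac1{4R},\quad a=D(D+1),\quad b=D6^D,\quad\rho_0=b^{-2}.$$

### 5.1 Prediction of the Acceptance Boundary

Fix a resolution $\rho\in(0,\rho_0]$ and put $\eta=\rho^{D+1}$. A point $z\in Q$ is *critical* for $K\subseteq Q$ if the cube $z+\eta Q$ meets both $K$ and $\mathbb R^D\setminus K$.

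**Definition 4.** A *guide* of size $(h,s)$ and resolution $\rho$ assigns a set $M(\mathbf z)\subseteq Q$ to every sequence $\mathbf z$ of fewer than $h$ points of $Q$, such that:

- **(G1)** $M(\mathbf z)$ contains no translate of $\rho Q$;
- **(G2)** $Q\setminus M(\mathbf z)$ has at most $s$ connected components, called *cells*.

The guide *covers* $K$ if there is no sequence $z_1,\dots,z_h$ of critical points of $K$ with $z_{t+1}\notin M(z_1,\dots,z_t)$ for all $0\le t<h$.

**Lemma 2.** *For every definable family $\mathcal K$ of convex subsets of $Q$, there are positive integers $h,s$ such that, at every resolution $\rho\in(0,\rho_0]$, some guide of size $(h,s)$ covers all members of $\mathcal K$.*

The essential point is that $h$ and $s$ do not depend on $\rho$.

### 5.2 Zooming with a Bounded Number of Rejections

Let $A$ be compact and convex, and let $g$ be a non-constant affine function. A *frame* $(\phi,y)$ consists of an invertible affine map $\phi$ and a *level* $y$ such that
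$$\phi(\kappa Q)\ \subseteq\ \{x\in A:g(x)\ge y\}\ \subseteq\ \phi(Q).$$
Its *gap* is $\max_A g-y$. Given a frame, put
$$K=\phi^{-1}\{x\in A:g(x)\ge y\},\qquad\text{so that}\qquad\kappa Q\subseteq K\subseteq Q.$$
Write $g\circ\phi$ as a constant plus a positive multiple of a linear form $\lambda$ with $\max_Q\lambda=1$.

A *query* asks whether a point $z$ belongs to $K$. When $(A,g)=(A_i,g_i)$, the leader answers it by playing $\phi(z)$. If $\phi(z)\notin[0,2]^D$ or $g_i(\phi(z))<y$, the query counts as rejected and no round is played.

To *sweep* a connected set $\Gamma\subseteq Q$ from an accepted point $p\in\Gamma$, divide $Q$ into $\lceil4/\eta\rceil^D$ equal closed cubes. In each cube that meets $\Gamma$, choose a representative point of $\Gamma$, taking $p$ for one cube that contains it. Join two of these cubes if they intersect. This graph is connected, since otherwise two disjoint closed sets would separate $\Gamma$. Query the representatives in breadth-first order from $p$, and stop at the first rejection.

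Each queried point is within $\eta$ of an earlier accepted point. Thus a sweep either finds a critical point in $\Gamma$, or leaves every point of $\Gamma$ within $\eta$ of an accepted point.

Let $\mathcal N=\{q\in\frac14\mathbb Z^D:\|q\|=2R\}$.

---

**Algorithm 1: Zoom.** *Input:* a frame $(\phi,y)$, a number $\xi\in(0,1]$, and a guide of size $(h,s)$ and resolution $\rho$, where $\delta=\xi\rho_0/(12R^2)$ and $\rho=\kappa\delta/(16R)$.

Start with the empty sequence $\mathbf z$. Throughout, $P$ consists of the vertices of $\kappa Q$ and all queries accepted so far. Repeat:

1. Set $\mu=\max_P\lambda$, $H=\{\lambda\ge\mu-\delta\}$ and $S=\operatorname{conv}(P)\cap H$. Choose an invertible affine map $\psi$ with $\psi(Q)\subseteq S\subseteq\psi(RQ)$.
2. For each $q\in\mathcal N$ with $\psi(q+\frac14Q)\subseteq Q\cap H$, query a *probe* $p_q\in(\psi(q)+\rho Q)\setminus M(\mathbf z)$. Stop at the first accepted probe.
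3. If no probe is accepted, return the map $z\mapsto\phi(\psi(4Rz))$. Return as the new level the value of $g\circ\phi$ on $\{\lambda=\mu-\delta\}$.
4. Otherwise, sweep the cell of the accepted probe, starting from that probe. If a point is rejected, append it to $\mathbf z$. If $\mathbf z$ now has length $h$, report failure.

---

The *plain* version of Zoom needs no guide. It takes $\xi=1$ and $p_q=\psi(q)$, and it omits step 4.

**Lemma 3.** *For every compact convex $A$ and every frame:*

1. *If either version of Zoom returns, its output is a frame with level at least $y$ and with gap at most $\xi/2$ times the original gap.*
2. *With any guide of size $(h,s)$, Zoom stops after at most $C\xi^{-a}$ queries, of which at most $C$ are rejected. Here $C\ge1$ depends only on $D,h,s$. If the guide covers $K$, Zoom does not fail.*
3. *Plain Zoom always returns, after a number of queries bounded in terms of $D$.*

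Part 1 does not require the guide to cover $K$. A wrong model of the follower can cause a reported failure, but it cannot produce a wrong frame.

### 5.3 The Phased Policy

The parameter $\Lambda\ge1$ below trades regret against rejections.

---

**Algorithm 2: Phased manipulation.**

For each pair $i$, play $x=(1,\dots,1)$ and discard the pair if this is rejected. Give each remaining pair the frame $\phi_i(z)=\frac32(\mathbf 1+z)$, $y_i=g_i(0)-2D$. Set $\varepsilon_0=1$. In phase $j=0,1,2,\dots$:

1. Discard each pair with $y_i<\max_{i'}y_{i'}-2D\varepsilon_j$, where the maximum is over remaining pairs.
2. Choose a remaining pair $i$ and play $\phi_i(0)$ for $\lceil\Lambda/\varepsilon_j\rceil$ rounds.
3. Update the frame of every remaining pair by Zoom with $\xi_j=(\varepsilon_j/\Lambda)^{1/a}$. Set $\varepsilon_{j+1}=\varepsilon_j\xi_j/2$.

---

The guides come from Lemma 2, applied to all sets $K$ that can arise from $\mathcal U$.

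### 5.4 Regret Analysis

In phase $j$, each call to Zoom makes $O(\Lambda/\varepsilon_j)$ accepted offers, each costing $O(\varepsilon_j)$, and suffers $O(1)$ rejections. Meanwhile $\log(1/\varepsilon_j)$ grows geometrically. This gives our main result.

**Theorem 4.** *For every tame family $\mathcal U$ of regular utilities, there is a constant $C_{\mathcal U}$ such that the following hold for every game of Section 2 and every $u\in\mathcal U$.*

1. *Algorithm 2 with $\Lambda=1$, which is deterministic and does not know the horizon, satisfies*
$$\mathrm{CR}(T)\le C_{\mathcal U}\,N\log\log T\qquad\text{for all }T\ge16.$$
2. *Given $T$ and an integer $k\ge1$, let $\gamma=(1+1/a)^{-k}$. Algorithm 2 with $\Lambda=T^\gamma$ suffers at most $C_{\mathcal U}Nk$ rejections in $T$ rounds, and $\mathrm{CR}(T)\le C_{\mathcal U}NkT^\gamma$.*

Since a wrong guide cannot corrupt a frame, the leader can try several families in turn.

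**Theorem 5.** *Let $\mathcal U_1,\mathcal U_2,\dots$ be tame families of regular utilities on $\mathbb R_+^D$. There are a deterministic policy, which does not know the horizon, and constants $B_0,B_1,\dots$ such that, for every game of Section 2 and all $T\ge16$,*
$$\mathrm{CR}(T)\le\begin{cases}B_kN\log\log T&\text{if }u\in\mathcal U_k,\\ B_0N\log T&\text{for every regular }u.\end{cases}$$
*The constant $B_0$ depends only on $D$. The sequence can be chosen so that every family of regular utilities definable in $\mathbb R_{\exp}$ is contained in some $\mathcal U_k$.*

The leader may also be non-linear. The next statement includes the setting of the experiment in [18] where both players have Cobb–Douglas utilities.

**Corollary 6.** *Assume (C2), and let $\mathcal U$ be a tame family of regular utilities. Let $u^L:[0,1]^D\to[0,1]$ be concave, non-decreasing, Hölder continuous, and definable in the same structure as $\mathcal U$. Then a policy that knows $T\ge16$ achieves $\mathrm{CR}(T)\le CN\log\log T$ on $\mathcal U$, where $C$ depends only on $\mathcal U$ and $u^L$.*

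All proofs are in Appendix A.

## 6 Lower Bounds

In this section a policy may be randomised and may know $T$, both payoff matrices and the family. Its *worst-case regret* is the supremum of its expected regret over the family.

### 6.1 Beneficial Games

**Theorem 7.** *Fix a game and a tame family $\mathcal U$ of regular utilities. Suppose that $V^*(u)$ takes infinitely many values on the members for which the game is beneficial. Then every policy has worst-case regret $\Omega(\log\log T)$. For each fixed $r\ge1$, every policy that always suffers fewer than $r$ rejections has worst-case regret $\Omega(T^{3^{-r}})$.*

Under this condition, the minimax regret is therefore $\Theta(\log\log T)$. For an example, take $D\ge2$, $w^L=\mathbf 1/D$, one leader action, and payoffs $X^L=[\mathbf 0,\ \mathbf 1]$ and $X^F=[\mathbf 1/D,\ \mathbf 0]$. A Cobb–Douglas follower with positive weights summing to one gives $V_0=0$ and $V^*=1-D^{-2}\prod_d w_d^{-w_d}$, so the condition holds.

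The next two results concern the game
$$X^L=\big[\,(0,0)\ \ (1,1)\,\big],\qquad X^F=\big[\,(1,0)\ \ (0,0)\,\big],\qquad w^L=(\tfrac12,\tfrac12).\tag{1}$$

### 6.2 2D Game: Tame but Not Convex

Without convexity, the follower can have a narrow preference for one mixture of goods that no other offer reveals.

**Theorem 8.** *In game (1), there is a semi-algebraic family of continuous increasing utilities on which every policy has worst-case regret $\Omega(\sqrt T)$.*

### 6.3 2D Game: Convex but Not Tame

Without tameness, one real parameter can place a new corner in the indifference curve at every scale.

**Theorem 9.** *In game (1), there is a family of concave increasing utilities $u_\theta$, $\theta\in[-\frac13,\frac13]$, with $\sup_x|u_\theta(x)-u_{\theta'}(x)|\le\frac32|\theta-\theta'|$, on which every policy has worst-case regret $\Omega(\log T)$.*

Hence the dependence on $T$ in both bounds of Theorem 5 is optimal in general.

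## 7 Conclusion and Future Directions

Against a myopic, noiseless follower whose utility is regular and comes from a tame family, paying in bundles has the same regret rate in $T$ as paying in one currency. For families definable in $\mathbb R_{\exp}$, the leader does not need to know the functional form. Having few parameters is not enough for this rate. Our proof also uses the bound that tameness places on the number of cells cut out by each prediction.

The main limitation is quantitative. Our constants are at least exponential in $D$ and depend on the description of the family, and we have not given an efficient implementation of the guides. It would be valuable to know whether the coefficient of $\log\log T$ can be made polynomial in $D$ and the number of parameters. Sweeps also rely on every answer being truthful, so noisy or forward-looking followers call for further ideas.

## Appendix A: Mathematical Proofs

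### A.1 Proof of Lemma 1

Each coordinate of $c(x)$ is continuous, concave and non-decreasing. Since $u$ is regular, the function $x\mapsto u(X^F(l,f)+c(x))$ is continuous, quasi-concave and non-decreasing. Its superlevel set $A_i$ is therefore compact and convex. On $[1,2]^D$, every coordinate of $c(x)$ is maximal, so a non-empty $A_i$ contains this cube.

Since $w^L\cdot c(x)\le\sum_d x_d$, playing $x\in A_i$ yields at least $g_i(x)$. In particular, $g_i\le V^*$ on $A_i$.

Conversely, $(l,BR(l),0)$ is accepted and has non-negative utility. The accepted manipulations with non-negative utility form a compact set, so an optimal manipulation $(l,f,c)$ exists and satisfies $w^L\cdot c\le1$. Put $x_d=w^L_dc_d$. Under either constraint $x_d\le\beta_d$, so $c(x)=c$ and $g_i(x)=V^*$. ∎

### A.2 Proof of Lemma 2

By (T1), the critical sets of the members of $\mathcal K$, taken over all $\eta>0$, form a definable family. By (T3), its VC dimension is at most some integer $v\ge1$. Set
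$$h=2D(D+2)v+1.$$
Fix $\rho\le\rho_0$ and let $G=\eta\mathbb Z^D\cap Q$. This grid has at most $3/\eta$ points per side.

**Step 1: a convex set $K$ has at most $b\eta^{1-D}$ critical points in $G$.** If $z$ is critical, then $z+\eta Q$ contains a boundary point $p$ of $K$. Choose $\nu\ne0$ with $\nu\cdot x\le\nu\cdot p$ for all $x\in K$. Label $z$ with a vector $\sigma\in\{\pm1\}^D$ such that $\sigma_d\nu_d\ge0$ for all $d$.

For $j\ge3$, every $x\in z+j\eta\sigma+\eta Q$ satisfies $\sigma_d(x_d-p_d)\ge\eta$ for all $d$. Thus $\nu\cdot x>\nu\cdot p$ and $x\notin K$. Hence $z+j\eta\sigma$ is not critical.

It follows that each line of direction $\sigma$ carries at most three critical grid points labelled $\sigma$. At most $D(3/\eta)^{D-1}$ such lines meet $G$, because the first grid point on each lies in one of $D$ faces of the grid. Summing over labels gives $2^D\cdot3D(3/\eta)^{D-1}=b\eta^{1-D}$.

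**Step 2: few tuples are critical for a common member.** Let $W_h\subseteq Q^h$ consist of the tuples whose entries are all critical for one $K\in\mathcal K$. Sauer's lemma [16] states that a family of VC dimension at most $v$ has at most $(|G|+1)^v$ traces on $G$. This is at most $(4/\eta)^{Dv}$. With Step 1,
$$|W_h\cap G^h|\le(4/\eta)^{Dv}\,(b\eta^{1-D})^h.\tag{2}$$

**Step 3: backward recursion.** For $t=h-1,\dots,0$ and $\mathbf z\in Q^t$, define
$$E(\mathbf z)=\{z\in Q:(\mathbf z,z)\in W_{t+1}\},$$
$$W_t=\{\mathbf z\in Q^t:E(\mathbf z)\text{ contains a translate of }\rho Q\}.$$
We claim that the empty sequence is not in $W_0$.

A translate of $\rho Q$ inside $Q$ contains at least $(\rho/\eta)^D$ points of $G$. So every tuple in $W_t\cap G^t$ has at least that many extensions in $W_{t+1}\cap G^{t+1}$. If the claim failed, we would have $|W_h\cap G^h|\ge(\rho/\eta)^{Dh}$. Comparing with (2) and using $\eta=\rho^{D+1}$ gives
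$$(b\rho)^{-h}\le(4/\eta)^{Dv}.$$
Since $\rho\le b^{-2}\le\frac14$, the left side is at least $\rho^{-h/2}$ and the right side is at most $\rho^{-D(D+2)v}$. This contradicts the choice of $h$.

**Step 4: the guide.** For $\mathbf z\in Q^t$, put $M(\mathbf z)=E(\mathbf z)$ if $\mathbf z\notin W_t$, and $M(\mathbf z)=\emptyset$ otherwise. Property (G1) is immediate.

The depth $h$ does not depend on $\rho$. Thus, by (T1), for each $t<h$ the set
$$\{(\rho,\mathbf z,z):0<\rho\le\rho_0,\ \mathbf z\in Q^t,\ z\in Q\setminus M(\mathbf z)\}$$
is definable. Applying (T2) to these $h$ sets gives (G2), with $s$ independent of $\rho$.

Finally, suppose that $z_{t+1}\notin M(z_1,\dots,z_t)$ for all $t<h$. Starting from Step 3, induction gives $(z_1,\dots,z_t)\notin W_t$ for every $t\le h$. For $t=h$, this says that the points are not all critical for any one member of $\mathcal K$. ∎

### A.3 Proof of Lemma 3

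Throughout, $\operatorname{conv}(P)\subseteq K$.

**Step 1: the algorithm is well defined.** Let $p^*\in P$ attain $\mu$. Since $|\lambda|\le1$ on $Q$, the set $S$ contains the cube $(1-\delta/2)p^*+(\kappa\delta/2)Q$.

John's theorem [6] states that a convex body contains an ellipsoid whose $D$-fold dilation about its centre contains the body. Let $\psi$ map the Euclidean ball of radius $\sqrt D$ onto this ellipsoid for $S$. Then $\psi(Q)\subseteq S\subseteq\psi(D^{3/2}Q)\subseteq\psi(RQ)$.

Let $\Psi$ be the linear part of $\psi$. The symmetric convex set $R\Psi Q$ contains a translate of $(\kappa\delta/2)Q$, and hence contains $(\kappa\delta/2)Q$ itself. So $\frac14\Psi Q\supseteq2\rho Q$, that is,
$$\psi(q)+2\rho Q\subseteq\psi(q+\tfrac14Q).\tag{3}$$
Each probe exists by (G1). By (3) it lies in $Q$, and therefore in a cell.

**Step 2: every probe is at distance more than $\rho$ from $P$**, where $P$ is taken at the start of the iteration. Suppose that $p\in P$ is within $\rho$ of $p_q$. By (3), $p\in\psi(q+\frac14Q)\subseteq H$. Then $p\in S\subseteq\psi(RQ)$. This is impossible, since $\|q\|=2R$ makes $q+\frac14Q$ disjoint from $RQ$.

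**Step 3: the output is a frame.** Suppose that no probe is accepted. We claim that
$$\psi(Q)\subseteq K\cap H\subseteq\psi(4RQ).\tag{4}$$
The first inclusion holds because $S\subseteq K\cap H$.

If the second fails, the convex set $\psi^{-1}(K\cap H)$ contains $Q$ and a point $x$ with $\|x\|=4R$. It then contains $x/2+\frac12Q$. Rounding the coordinates of $x/2$ gives $q\in\mathcal N$ with $\|q-x/2\|\le\frac14$, so $\psi(q+\frac14Q)\subseteq K\cap H$. This $q$ was probed, and by (3) its probe was accepted. This contradiction proves (4).

The vertices of $\kappa Q$ give $\mu\ge\kappa\ge\delta$, so $\mu-\delta\ge\lambda(0)$. Since $0\in K$, the new level $y'$ is at least $y$. Hence $\phi(K\cap H)=\{x\in A:g(x)\ge y'\}$. As $4R\kappa=1$, (4) says that the output is a frame.

**Step 4: the gap.** On $\psi(Q)$, the form $\lambda$ lies in $[\mu-\delta,\mu]$, so it differs from $\lambda(\psi(0))$ by at most $\delta/2$. By (4), $\max_K\lambda\le\mu+2R\delta$. In the units of $\lambda$, the new gap is therefore at most $3R\delta$. The old gap is at least $\max_K\lambda-\min_K\lambda\ge2\kappa$. Their ratio is at most $6R^2\delta\le\xi/2$. This proves part 1.

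**Step 5: counting queries.** A completed sweep leaves its cell within $\eta\le\rho$ of $P$. By Step 2, no later probe lies in that cell. An interrupted sweep changes $\mathbf z$. Thus there are at most $s$ sweeps for each value of $\mathbf z$, and at most $hs+1$ iterations in total.

Each iteration makes at most $|\mathcal N|+(5/\eta)^D$ queries, of which at most $|\mathcal N|+1$ are rejected. Moreover $\eta^{-D}=\rho^{-a}$, and $\rho/\xi$ depends only on $D$. This gives the bounds in part 2.

Every point appended to $\mathbf z$ is critical for $K$ and lies outside the current set $M(\mathbf z)$. If the guide covers $K$, the sequence cannot reach length $h$. This completes part 2.

In the plain version, Step 2 shows that the accepted probes are pairwise more than $\rho$ apart. There are at most $(3/\rho)^D$ such points in $Q$, and $\rho$ now depends only on $D$. Every iteration but the last accepts a probe, which proves part 3. ∎

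### A.4 Proof of Theorem 4

**The guides.** Every set $K$ passed to Zoom has the form
$$\Big\{z\in Q:\ \phi(z)\in[0,2]^D,\ \ \sum_d\phi(z)_d\le\zeta,\ \ u\big(x^0+c(\phi(z));w\big)\ge\tau\Big\}.$$
Let the parameters range over all affine maps $\phi$, all $\zeta,\tau\in\mathbb R$, all $x^0,\beta\in[0,1]^D$, all $w^L>0$ and all $w\in\mathcal W$. The resulting family is definable by (T1), and its members are convex by the proof of Lemma 1. It depends only on $\mathcal U$. With the guides of Lemma 2 for this family, Zoom never fails. Let $C$ be the constant of Lemma 3.

**The invariant.** We claim that, at the start of phase $j$, each remaining pair has a frame of gap at most $2D\varepsilon_j$, and a fixed pair $i^*$ with $\max_{A_{i^*}}g_{i^*}=V^*$ remains.

For $j=0$ this follows from Lemma 1, since $\phi_i(\kappa Q)\subseteq[1,2]^D$ and $\phi_i(Q)=[0,3]^D$. In phase $j$, every level is at most $V^*$, while $y_{i^*}\ge V^*-2D\varepsilon_j$. So step 1 keeps $i^*$. Lemma 3 then gives the gap bound for phase $j+1$.

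**The cost of a phase.** After step 1, every remaining pair satisfies
$$y_i\ge y_{i^*}-2D\varepsilon_j\ge V^*-4D\varepsilon_j.$$
Every point played has $g_i\ge y_i$, so each accepted offer of phase $j$ has regret at most $4D\varepsilon_j$. The offers in step 2 are accepted and cost at most $8D\Lambda$ in total. Each call to Zoom suffers at most $C$ rejections and costs at most
$$C+4D\varepsilon_j\cdot C\xi_j^{-a}\le(4D+1)C\Lambda.\tag{5}$$
The initialisation costs at most $N(D+1)$ and causes at most $N$ rejections.

**The number of phases.** Put $L_j=\log_2(\Lambda/\varepsilon_j)$. Then $L_{j+1}=(1+1/a)L_j+1$, so
$$L_j+a=(1+1/a)^j(\log_2\Lambda+a).\tag{6}$$
Step 2 of phase $j$ lasts at least $2^{L_j}$ rounds. Hence play goes beyond it within the first $T$ rounds only if $L_j<\log_2T$.

For $\Lambda=1$, (6) shows that $O(a\log\log T)$ phases are started, which proves part 1. For $\Lambda=T^\gamma$, (6) gives $L_k\ge\log_2T$. At most $k+1$ phases are then started, and at most $k$ of them reach step 3, which proves part 2. ∎

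### A.5 Proof of Theorem 5

Let $C_k\ge1$ be the constant of Lemma 3 for the guides of $\mathcal U_k$, and put $\bar C_k=C_1+\dots+C_k$. Run Algorithm 2 with $\Lambda=1$, changing step 3 of phase $j$ as follows.

For each remaining pair, try Zoom with the guides of $\mathcal U_1,\mathcal U_2,\dots$ in order, using only indices $k$ with $\bar C_k\le L_j$. Stop at the first success. A failed attempt leaves the frame unchanged. If no attempt succeeds, apply plain Zoom $\lceil L_{j+1}-L_j\rceil$ times.

In either case, the gap shrinks by the required factor and the level does not decrease. So the invariant in A.4 holds for every regular $u$, and (5) holds for each attempt with $C_k$ in place of $C$.

Write $O_D$ for bounds whose constants depend only on $D$. The attempts cost at most $(4D+1)L_j$ per pair, and the plain calls cost $O_D(L_j+1)$ per pair. Thus phase $j$ costs $O_D(N(L_j+a))$. By (6) these bounds grow geometrically, so their sum over the phases with $L_j<\log_2T$ is $O_D(N\log T)$. At most one further phase is started. It does not reach step 3 and costs at most $8D$. This proves the logarithmic bound.

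Now let $u\in\mathcal U_k$. By the same geometric sum, the phases with $L_j<\bar C_k$ cost $O_D(N\bar C_k)$ in total. In each later phase, one of the first $k$ attempts succeeds for every pair, so the phase costs $O_D(N\bar C_k)$. Since $O_D(\log\log T)$ phases are started, the doubly logarithmic bound follows.

For the last assertion, note that there are countably many first-order formulas $\Phi(w,x,y)$ in $+,\cdot,<,\exp,0,1$. For each, keep those $w$ for which $\Phi(w,\cdot,\cdot)$ is the graph of a regular utility. This is a first-order condition on $w$, so we obtain countably many tame families. Any family of regular utilities definable in $\mathbb R_{\exp}$ is contained in one of them, because the finitely many real constants in its definition can be treated as extra coordinates of $w$. ∎

### A.6 Proof of Corollary 6

For a pair $i=(l,f)$, let $Y_i$ be the set of retained vectors $r$, with $0\le r\le X^L(l,f)$, for which the offer $X^L(l,f)-r$ is accepted. This set is compact, convex and downward closed in $\mathbb R_+^D$. Membership can be tested in at most one round, at regret at most $1$. Discard the pair if $0\notin Y_i$.

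By Hölder continuity, there is $J=O(\log T)$ such that changing the argument by at most $2^{-J}$ changes $u^L$ by at most $1/T$. For each $d$, use binary search to find the largest $\alpha_d\in\{1,\frac12,\dots,2^{-J},0\}$ with $\alpha_de_d\in Y_i$, where $e_d$ is the $d$-th unit vector. Over all pairs, this takes $O(ND\log\log T)$ rounds.

Put $r(x)=(\alpha_dx_d)_d$ and define
$$A_i=\{(x,e)\in[0,2]^D\times[-1,1]:r(x)\in Y_i,\ e\le u^L(r(x))\},\qquad g_i(x,e)=e.$$
The set $A_i$ is compact and convex, and contains the box $[0,1/D]^D\times[-1,0]$. If $z_0$ is the centre of this box, then the map $z\mapsto z_0+2z$ with level $-1$ is a frame in dimension $D+1$, of gap at most $2$.

To answer a query, the leader checks all known constraints first and plays only if they hold. An accepted query then yields utility at least $g_i$. The sets passed to Zoom again lie in a definable family, which depends only on $\mathcal U$ and $u^L$.

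Take any $r\in Y_i$. If $\alpha_d>0$ then $r_d\le2\alpha_d$, and otherwise $r_d<2^{-J}$. Setting the latter coordinates to zero gives a point of $Y_i$ of the form $r(x)$ with $x\in[0,2]^D$, and loses at most $1/T$. Thus $\bar V=\max_i\max_{A_i}g_i$ lies in $[V^*-1/T,V^*]$.

Run the phases of Algorithm 2 with $\Lambda=1$ in dimension $D+1$, starting from these frames. The argument of A.4 bounds the regret against $\bar V$ by $O(N\log\log T)$. Replacing $\bar V$ by $V^*$ adds at most $1$. ∎

### A.7 Proof of Theorem 7

In this proof and the next two, we bound the average regret of every deterministic policy under a fixed prior. Conditioning on the random seed extends the bounds to randomised policies.

By (T1), $V^*$ and $V_0$ are definable functions of the parameter, and $V_0$ takes finitely many values. So for some $v_0$, the definable set $\{V^*(u):V_0(u)=v_0<V^*(u)\}$ is infinite. It therefore contains a compact interval $I$ of length $|I|>0$. Put $\Delta=\min I-v_0>0$.

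Choose $T$ values in $I$, at least $|I|/T$ apart. For each, choose a *test utility* with that optimal value and with $V_0=v_0$. The prior is uniform on these utilities, and on each of them a rejection costs at least $\Delta$. Let $n=|\mathcal A^F|$.

**Claim.** Let $r\ge1$ and $B\ge2n$ be integers with $B^{3^r}\le T$, and let $E>0$. The fraction of test utilities on which a deterministic policy has fewer than $r$ rejections and regret at most $E$ is at most
$$\Big(\frac{2E}{|I|}+1\Big)\frac{2n}{B}.\tag{7}$$

To prove this, put $\tau_j=B^{3^j}$. For such a utility, let $t_j$ be the time of the $j$-th rejection, or $\infty$ if there is none. Since $t_r=\infty$, there is a least $j\in\{1,\dots,r\}$ with $t_j>\tau_j$.

Record $j$, the times $t_1,\dots,t_{j-1}$, and the follower's actions at those times. For a given $j$, the number of records is at most
$$\prod_{i=1}^{j-1}n\tau_i\le n^j\sqrt{\tau_j}.$$
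A record determines the first $\tau_j$ rounds, at least half of which are accepted. It therefore determines the largest utility $\bar v$ obtained in those accepted rounds. The regret bound forces $\bar v\le V^*\le\bar v+2E/\tau_j$. So one record accounts for a fraction at most
$$\frac{2E}{|I|\tau_j}+\frac1T\le\frac{2E/|I|+1}{\tau_j}$$
of the test utilities. Finally, $\sqrt{\tau_j}\ge B^j$ and $\sum_{j\ge1}(n/B)^j\le2n/B$. Summing over records proves the claim.

For the first assertion, take $B=\lceil\log T\rceil$, the largest admissible $r$, and $E=r\Delta$. Then $r\sim\log_3\log T$, and (7) tends to $0$. Every utility not counted in the claim has regret at least $r\Delta$, so the average regret is at least $(1-o(1))r\Delta$.

For the second, take $B=\lfloor T^{3^{-r}}\rfloor$ and $E=|I|B/(16n)$. For large $T$, (7) is at most $\frac12$, so the average regret is at least $E/2$. ∎

### A.8 Proof of Theorem 8

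For $|\theta|\le\frac12$ and $0<\alpha\le\frac12$, let
$$u_{\theta,\alpha}(z)=z_1+z_2+\tfrac12\max\{0,\ \alpha-|z_1-z_2-\theta|\}.$$
These utilities are continuous and increasing, and the family is semi-algebraic. Each satisfies $u(1,0)=1>u(0,0)$.

Offers for the follower's first action reveal nothing and yield at most $0$. We may replace them by the zero offer for the second action, which is always rejected and yields $0$. The optimal offer has $c_1-c_2=\theta$ and $c_1+c_2=1-\alpha/2$. It satisfies (C2), and $V^*=\frac12+\frac\alpha4$.

Let $k=\lceil\sqrt T\rceil$ and $\alpha=1/(4k)$. Draw $\theta$ uniformly from $2k$ points of $[-\frac12,\frac12]$ spaced $2\alpha$ apart. Call an offer *low* if $c_1+c_2<1$. A low offer is accepted for at most one of these values of $\theta$. Every other offer is always accepted and has regret at least $\alpha/4$.

Run a deterministic policy against answers that reject exactly the low offers. Its first $k$ low offers, or all of them if there are fewer, are acceptable for at most $k$ values of $\theta$. For each remaining value, the true play agrees with this run until the $k$-th rejection or the end of the game. Its regret is thus at least $\min\{k/2,\ T\alpha/4\}=\Omega(\sqrt T)$. These values have probability at least $\frac12$. ∎

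### A.9 Proof of Theorem 9

**The family.** For signs $\sigma_1,\sigma_2,\dots\in\{\pm1\}$, put $x_j=\sum_{1\le i<j}\sigma_i4^{-i}$ and $\theta=\lim_jx_j$. For $j\ge1$, define
$$\ell_j(x)=\tfrac12\,16^{-j}-4^{-j}\sigma_j(x-x_j),\qquad U_j(x)=\tfrac12\,16^{-j}+4^{-j}|x-x_j|.$$
Let $\ell_0(x)=\frac12(|x|-\frac13)$ and $F=\sup_{j\ge0}\ell_j$, and set
$$u_\theta(z)=z_1+z_2-F(z_1-z_2).$$
The function $F$ is convex and $\frac12$-Lipschitz, so $u_\theta$ is concave and increasing.

For $i>j\ge1$, we have $|x_i-x_j|\le\frac43\,4^{-j}$, so $\ell_i(x)\le(\frac1{32}+\frac13)16^{-j}+4^{-j}|x-x_j|$. Hence
$$\ell_i\le U_j\qquad\text{for all }i\ge j\ge1.\tag{8}$$
Since $U_1\le\ell_0$ on $\{|x|\ge1\}$, we have $F=\ell_0$ there. Also $F\ge0$, because $\ell_j(x)\to0$. Finally, $F(\theta)=0$, because $|\theta|\le\frac13$ and $\sigma_j(\theta-x_j)\ge\frac23\,4^{-j}$.

Suppose that two sign sequences first differ at index $j$. Then $|\theta-\theta'|\ge\frac43\,4^{-j}$, and their functions $\ell_i$ agree for $i<j$. For $|x|\le1$, both tails $\sup_{i\ge j}\ell_i(x)$ lie in $[0,2\cdot4^{-j}]$. Thus $\sup|u_\theta-u_{\theta'}|\le\frac32|\theta-\theta'|$.

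The values of $\theta$ form a compact set containing $\pm\frac13$. Extend $\theta\mapsto u_\theta$ linearly across its gaps. This preserves concavity, monotonicity and the Lipschitz bound.

**The game.** Draw the signs independently and uniformly. We have $u_\theta(1,0)=\frac23>u_\theta(0,0)$, so as in A.8 only offers for the second action matter. Write $x=c_1-c_2$ and $e=c_1+c_2-\frac23$. An offer is accepted exactly when $e\ge F(x)$. The optimum $(x,e)=(\theta,0)$ satisfies (C2) and gives $V^*=\frac23$. An accepted offer has regret $e/2$, and a rejected one has regret $\frac23$.

**Revealing the signs.** We answer each offer while revealing signs only as needed. If $\sigma_1,\dots,\sigma_{j-1}$ have been revealed, proceed as follows.

1. If $e<\max_{0\le i<j}\ell_i(x)$, reject.
2. Otherwise, if $e\ge U_j(x)$, accept. This is correct by (8).
3. Otherwise, reveal $\sigma_j$ and repeat with $j+1$.

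Stop this bookkeeping after $T$ rounds or once $J=\lfloor\frac12\log_{16}T\rfloor$ signs have been revealed. Let $Z$ be the number revealed.

Whether $\sigma_j$ is revealed, and at which offer, depends only on earlier signs. Given that it is revealed, with probability at least $\frac12$ we have $\ell_j(x)=U_j(x)>e$. The current offer is then rejected with no further sign revealed. Hence the expected number of rejections is at least $\mathbb E[Z]/2$.

If $\mathbb P[Z=J]\ge\frac12$, the expected regret is therefore at least $J/6$. Otherwise, $Z<J$ with probability more than $\frac12$. On that event, every accepted offer has $e\ge\frac12\,16^{-J}\ge\frac12T^{-1/2}$, so every round has regret at least $\frac14T^{-1/2}$. The expected regret is then at least $\sqrt T/8$. In both cases it is $\Omega(\log T)$. ∎
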